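# Aggregating Credences into Beliefs without Unanimity: Agenda Conditions under Non-Imposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oligarchy theorem of Wang and Kim concerns rules that turn individual credences into collective binary beliefs. It assumes that unanimous certainty yields belief and that unanimous zero credence excludes it. We replace both axioms by non-imposition, which asks only that no verdict be fixed in advance. Consider a finite agenda, a finite group of at least two individuals, and the non-imposed, independent, deductively closed rules with universal domain. We prove that (1) the agenda is path-connected and even-negatable iff each such rule is a *gated oligarchy* or a *dissent rule*, and two further agenda conditions determine exactly when only ordinary oligarchies remain; (2) the agenda is negation-connected iff each such rule leaves every issue to a committee whose members must all be certain one way or the other; and (3) the agenda is blocked iff no such rule is complete and consistent. We also extend the original oligarchy theorem to two individuals and correct the accompanying triviality theorem for groups of odd size.

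## 1 Introduction

A panel may hold its opinions as probabilities and still have to announce what it believes. Binarizing belief aggregation studies the rules by which it can do so. The main difficulty is that deciding each issue separately conflicts with keeping the announced beliefs deductively closed. Wang [14] proved this for algebras of events. Wang and Kim [15] then identified the agendas on which the conflict forces an oligarchy, in parallel with the judgment aggregation theorems of Dietrich and List [3] and Dokow and Holzman [6, 7].

These theorems assume unanimity preservation, as does the recent characterization in [10]. Since Wilson's version of Arrow's theorem [16], it has been natural to ask how much depends on that assumption. For binary inputs and complete outputs, answers are known for rankings [11], truth-functional agendas [1, 5], symmetric agendas [8] and equivalence relations [9]. Filmus [8] also reduces the question of whether an arbitrary agenda has only trivial aggregators to the case of two voters, and David and Zhuk [2] study the surjective polymorphisms of multi-sorted Boolean relations. These works do not cover probabilistic inputs or collective suspension of judgment.

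This paper removes unanimity from the oligarchy theorem of [15] and keeps its full class of agendas. Under universal domain, independence, deductive closure and non-imposition, with at least two individuals, we show the following.

1. Path-connectedness and even-negatability are the exact condition for every rule to be a gated oligarchy or a dissent rule. Only ordinary oligarchies remain exactly when the agenda is also *gate-free* and *asymmetric*, as every non-trivial algebra is.
2. Negation-connectedness is the exact condition for every rule to be a committee rule.
3. Blockedness is the exact condition for no rule to be complete and consistent.

The new rules in (1) cannot be avoided. We give a path-connected, even-negatable agenda on five worlds with an anonymous, non-oligarchic rule that satisfies every axiom of the original theorem except certainty preservation.

Existing proofs use unanimity to construct profiles at which given premises are collectively believed. Non-imposition supplies a profile for each premise separately, and these profiles need not be compatible. Our main tool, Lemma 4, shows that a lexicographic choice makes them compatible on every agenda.

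## 2 Binarizing Belief Aggregation and the Known Results

Let $W$ be a finite set of worlds. An *agenda* $\mathcal A$ is a non-empty, complement-closed set of subsets of $W$, called *issues*, none of which is $\emptyset$ or $W$. Let $N=\{1,\dots,n\}$. A *profile* $\vec P$ gives each individual a probabilistic belief $P_i$, that is, the restriction to $\mathcal A$ of a probability function on $W$. A *binarizing aggregator* (BA) $F$ maps profiles to belief sets $F(\vec P)\subseteq\mathcal A$. We use these requirements.

- **Universal Domain (UD):** $F$ is defined on all profiles.
- **Independence (IND):** whether $A\in F(\vec P)$ depends only on $\vec P(A)=(P_i(A))_{i\in N}$.
- **Collective Deductive Closure (CDC), Consistency (CCS), Completeness (CCP):** $F(\vec P)$ always contains each issue it entails, has non-empty intersection, or contains a member of each complementary pair, respectively.
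- **Certainty Preservation (CP), Zero Preservation (ZP):** $\vec P(A)=\vec 1$ implies $A\in F(\vec P)$, and $\vec P(A)=\vec 0$ implies $A\notin F(\vec P)$, respectively.
- **Anonymity (AN):** $F$ is invariant under permutations of $N$.
- **Non-Imposition (NI):** each issue is believed at some profile and is not believed at some profile.

We call $F$ *admissible* if it satisfies UD, IND, CDC and NI. Under UD, CP and ZP together imply NI. The *oligarchy* of a non-empty $M\subseteq N$ believes $A$ iff $P_i(A)=1$ for all $i\in M$. The *trivial rule* is the oligarchy of $N$.

Write $A\vDash^*A'$ if some $\mathcal Y\subseteq\mathcal A$ is consistent with $A$, is consistent with $\overline{A'}$, and together with $A$ entails $A'$. Let $\vDash^{**}$ be the transitive closure. The agenda is:

- *path-connected* (PC) if $A\vDash^{**}A'$ for all issues $A,A'$;
- *negation-connected* (NC) if $A\vDash^{**}\overline A$ for every issue $A$;
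- *blocked* if $A\vDash^{**}\overline A\vDash^{**}A$ for some issue $A$;
- *even-negatable* (EN) if some minimally inconsistent subset becomes consistent when an even number of its members are complemented.

Wang and Kim [15] state three results.

1. For $n\ge3$, the agenda is PC and EN iff the only BAs with UD, IND, CDC, CP and ZP are the oligarchies.
2. The agenda is NC iff the only BA with these properties and AN is the trivial rule. (Section 5 corrects this for odd $n\ge3$.)
3. The agenda is blocked iff no BA satisfies UD, IND, CP, CCS and CCP.

**Coordinates.** List the complementary pairs as $A_j^0,A_j^1$ for $j\in E$. Let $X\subseteq\{0,1\}^E$ be the set of truth-value vectors of worlds, where $x_j=b$ means that $A_j^b$ is true. Write $X_J$ for the projection of $X$ to $J\subseteq E$. A profile is a matrix with one row in $\operatorname{conv}X$ for each individual, and its $j$th column is $\vec P(A_j^1)$. A *profile on $J$* has rows in $\operatorname{conv}X_J$, and it always extends to a profile. We may *relabel* any pair by exchanging its superscripts.

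Put $\bar b=1-b$, and let $\oplus$ be addition modulo 2. Write $y^{(j)}$ for $y$ with coordinate $j$ flipped, $y^{(jk)}$ for $y$ with both $j$ and $k$ flipped, and so on. Let $e_j$ be the $j$th unit vector. Absolute values of vectors are taken coordinatewise.

A partial assignment is *consistent* if some $x\in X$ extends it. It *forces* $x_j=b$ if every such extension has $x_j=b$. A vector $y\in\{0,1\}^J$ is a *critical pattern* with *support* $J$ if $y\notin X_J$ and $y^{(j)}\in X_J$ for every $j\in J$. Critical patterns are the minimally inconsistent sets other than complementary pairs, so every inconsistent partial assignment includes one. We need five standard facts (compare [4, 6, 12, 15]).

**(F1)** The relations $A\vDash^*A'$ with $A\neq A'$ are exactly the *arrows* $A_k^{y_k}\to A_j^{\bar y_j}$, where $y$ is critical and $j\ne k$ lie in its support. Indeed, a minimally inconsistent subset of $\mathcal Y\cup\{A,\overline{A'}\}$ must contain both $A$ and $\overline{A'}$. In particular, $A\to A'$ implies $\overline{A'}\to\overline A$.

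**(F2)** If $j\ne k$, then $|X_{\{j,k\}}|\ge3$, because the pairs are distinct and the issues are contingent.

**(F3)** On a PC agenda, an arrow enters each non-empty proper set of issues from outside. Hence every $j$ lies in a support, and for $\emptyset\neq B\subsetneq E$ some support meets both $B$ and $E\setminus B$. Some support has at least three elements, since otherwise all arrows are inclusions.

**(F4)** The agenda is EN iff $y^{(jk)}\in X_J$ for some critical $y$ with support $J$ and some $j\neq k$ in $J$. If it is not EN, then for each support $J$ the set $X_J$ consists of all vectors of one parity.

To see this, suppose there are no such $y,j,k$, and let $y$ be critical. Then $y^{(jk)}$ includes a critical $z$ whose support contains $j$ and $k$. The pattern $z^{(jk)}$ is inconsistent and included in $y$, so it equals $y$. Thus $y^{(jk)}$ is critical. By iteration, all vectors at even distance from $y$ are critical and all others lie in $X_J$.

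**(F5)** An NC agenda is a disjoint union of PC subagendas, its *components*, and each support lies within one component. Indeed, $A\to A'$ gives $A'\vDash^{**}\overline{A'}\to\overline A\vDash^{**}A$.

## 3 The Structure of Admissible Aggregators

### 3.1 Closed families

A BA with UD and IND is given by its *acceptance sets* $S_j^b\subseteq[0,1]^N$: it believes $A_j^b$ iff column $j$ lies in $S_j^b$.

**Definition 1 (Closed Family).** A family of non-empty sets $S_j^b\subseteq[0,1]^N$ is *closed* if the following holds for every critical $y$ with support $J$, every $j\in J$ and every profile on $J$:

> **(Cl)** If column $k$ lies in $S_k^{y_k}$ for all $k\in J\setminus\{j\}$, then column $j$ lies in $S_j^{\bar y_j}$.

We call the issues $A_k^{y_k}$ with $k\neq j$ the *premises* and $A_j^{\bar y_j}$ the *conclusion*. The family is *0-1 closed* if (Cl) holds for profiles with rows in $X_J$. It is *disjoint* if $S_j^0\cap S_j^1=\emptyset$ for all $j$.

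**Lemma 1.** *The acceptance sets of an admissible BA form a closed family, which is disjoint if $|E|\ge2$. Conversely, every disjoint closed family defines an admissible BA with CCS.*

*Proof.* Non-emptiness follows from NI, and (Cl) from CDC. If some column $j$ of a profile lies in $S_j^0\cap S_j^1$, then CDC makes the group believe everything, so each column $k$ lies in $S_k^0\cap S_k^1$. Suppose this happens, and take $k\neq j$. By (F2), some value of $x_k$ is compatible with both values of $x_j$. The corresponding constant column at $k$ is therefore compatible with every column at $j$. Passing from $j$ to $k$ and back shows that $S_j^0\cap S_j^1=[0,1]^N$, contrary to NI.

Conversely, disjointness and non-emptiness give NI. By (Cl) and disjointness, no belief set includes a critical pattern, so CCS holds. If a belief set entails $A$ without containing it, then adding $\overline A$ creates a critical pattern containing $\overline A$. Then (Cl) shows that $A$ is believed, a contradiction. ∎

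**Definition 2 (Committee).** A set $S\subseteq[0,1]^N$ *has committee* $R\subseteq N$ if $S=H\times[0,1]^{N\setminus R}$ for some non-empty $H\subseteq\{0,1\}^R$. It is a *face* if moreover $|H|=1$.

Let $\Delta=\operatorname{conv}\{000,110,101,011\}$. Equivalently, $(a,a',a'')\in\Delta$ iff $|a-a'|\le a''\le\min(a+a',2-a-a')$. For $D,D'\subseteq[0,1]^N$, let $D\boxplus D'$ consist of those $d''$ for which some $d\in D$ and $d'\in D'$ satisfy $(d_i,d'_i,d''_i)\in\Delta$ for all $i$. If $\vec0\in D'$, then $D\subseteq D\boxplus D'$.

**Lemma 2.** *If $\vec0\in D$ and $D\boxplus D\subseteq D$, then $D$ has a committee $R$. Membership in any $D'$ with $D'\boxplus D\subseteq D'$ is independent of the coordinates outside $R$.*

*Proof.* Let $R$ be the set of coordinates on which $D$ takes only the values 0 and 1. For $i\notin R$, choose $d\in D$ with $0<d_i<1$. Combining $d$ with itself gives $te_i\in D$ for $0\le t\le2\min(d_i,1-d_i)$. We have $(a,t,a\pm t)\in\Delta$ whenever $a\pm t\in[0,1]$. So we can move the $i$th coordinate of a point of $D'$ anywhere in $[0,1]$, in small steps, without leaving $D'$. This applies also to $D'=D$. ∎

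The next lemma treats families with CP. It uses the usual contagion argument, and its EN case follows the two facts on which [15] bases the oligarchy result.

**Lemma 3 (Contagion).** *Let $S$ be closed, with $\vec b=(b,\dots,b)\in S_j^b$ for all $j,b$. Put $D(A_j^b)=\{|s-\vec b|:s\in S_j^b\}$.*

1. *If $A\to A'$, then $D(A)\subseteq D(A')$.*
2. *On a PC agenda all these sets equal one set $D$. It satisfies $D\boxplus D\subseteq D$ and has a committee $R$.*
3. *If the agenda is also EN, then $D=\{d:d_i=0\text{ for all }i\in R\}$.*

*Proof.* Given a critical $y$ and $d\in D(A_k^{y_k})$, apply (Cl) to the rows $(1-d_i)y^{(j)}+d_iy^{(k)}$. This gives $d\in D(A_j^{\bar y_j})$ and proves (1). On a PC agenda the sets therefore coincide.

By (F3), there is a critical $y$ whose support $J$ contains distinct $j,k,l$. If the agenda is not EN, then $X_J$ contains $y^{(j)},y^{(k)},y^{(l)},y^{(jkl)}$ by (F4). Their deviations from $y^{(j)}$ at $k,l,j$ are the four vertices of $\Delta$. Mixing them and applying (Cl) gives $D\boxplus D\subseteq D$.

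If the agenda is EN, mix only $y^{(j)},y^{(k)},y^{(l)}$. This gives $d+d'\in D$ whenever $d,d'\in D$ and $d+d'\le\vec1$. Next choose a critical $z$ and coordinates $j\ne k$ with $z^{(jk)}$ consistent. For $\vec0\le d'\le d\in D$, the rows
$$(1-d_i)z^{(j)}+d'_iz^{(k)}+(d_i-d'_i)z^{(jk)}$$
give $d'\in D$. So $D$ is downward closed. Every element of $D\boxplus D$ is at most some $d+d'$ with $d,d'\in D$, and is therefore a sum of two elements of $D$. Hence again $D\boxplus D\subseteq D$.

Lemma 2 now gives (2), and downward closure gives (3). ∎

### 3.2 A substitute for unanimity

Suppose each $S_j^b$ contains a 0-1 vector. Let $\phi_j(b)$ be the 0-1 vector $s\in S_j^b$ for which $|s-\vec b|$ is lexicographically least, and let $\phi^i_j(b)$ be its $i$th entry. Each map $\phi^i_j:\{0,1\}\to\{0,1\}$ is the identity, negation, or a constant. Put $\phi^i(x)=(\phi^i_j(x_j))_j$. We call $\phi$ the *selection* of $S$.

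**Lemma 4 (Selection).** *On any agenda, if $S$ is 0-1 closed and each $S_j^b$ contains a 0-1 vector, then $\phi^i(X)\subseteq X$ for every $i$.*

*Proof.* Suppose not. Choose an inclusion-minimal $J$ such that some $\phi^i$ fails to map $X_J$ into itself. Take the least such $i$ and write $\psi=\phi^i$. Choose $x\in X_J$ with $y=\psi(x)\notin X_J$. By minimality of $J$, the pattern $y$ is critical, and every proper restriction of each $\phi^h(y)$ is consistent.

*Claim.* Let $j\in J$ satisfy $\psi_j(\bar y_j)=y_j$. Let $z$ be $\psi(y)$ with its $j$th coordinate set to $\bar y_j$. Then $z\notin X_J$.

Otherwise, form the following profile on $J$. Each $h<i$ has row $\phi^h(y^{(j)})$, which lies in $X_J$ by the choice of $i$. Individual $i$ has row $z$. Each $h>i$ has any row in $X_J$ that agrees with $\phi^h(y)$ outside $j$. Every column $k\ne j$ equals $\phi_k(y_k)$, so column $j$ lies in $S_j^{\bar y_j}$ by (Cl). This column agrees with $\phi_j(\bar y_j)$ before position $i$. At position $i$ it has the value $\bar y_j$, whereas $\phi_j(\bar y_j)$ has $y_j$. This contradicts the lexicographic choice and proves the claim.

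The claim has two consequences.

- If some $\psi_j$ with $j\in J$ is negation, then $z=\psi(y)$. So $\psi(y)\notin X_J$.
- If some $\psi_j$ with $j\in J$ is constant, its value is $y_j$, so $z=\psi(y)^{(j)}$. Since $\psi(y)$ is consistent outside $j$, we get $\psi(y)\in X_J$.

Thus constants and negations cannot both occur on $J$. If a constant occurs, then $\psi$ is idempotent on $J$, so $\psi(y)=y\notin X_J$, contrary to the second point. If none occurs, then $\psi$ is an involution on $J$, so $\psi(y)=x\in X_J$. The first point then excludes negations, and $y=x$, a contradiction. ∎

We extend each $\phi^i_j$ affinely to $[0,1]$, so that $\phi^i$ maps $\operatorname{conv}X$ into itself. Acceptance sets need not contain 0-1 vectors, but we can create such vectors by splitting individuals.

**Lemma 5 (Splitting).** *Let $S$ be closed. There are positive weights $w_1,\dots,w_t$ with sum 1 such that, for $\pi(u)_i=\sum_\alpha w_\alpha u_{i\alpha}$, the sets $\pi^{-1}(S_j^b)$ form a closed family for the population $N\times\{1,\dots,t\}$, and each contains a 0-1 vector.*

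*Proof.* Choose one vector from each $S_j^b$. Cut $[0,1]$ at all their entries, and let the $w_\alpha$ be the lengths of the pieces. Each entry is a sum of some of the weights, so each chosen vector is the image of a 0-1 vector. Closedness follows from the convexity of $\operatorname{conv}X_J$. ∎

### 3.3 Gates and symmetries

**Definition 3 (Gate-free and Asymmetric Agenda).**

1. A *gate* with domain $K\subseteq E$ is an assignment $c\in\{0,1\}^K$ such that, for every support $J$, no $x\in X$ differs from $c$ in exactly one coordinate of $J\cap K$. The agenda is *gate-free* if its only gate is the empty one.
2. A *symmetry* is a vector $v\in\{0,1\}^E$ with $X\oplus v=X$. The agenda is *asymmetric* if its only symmetry is 0.

So the values of a gate that concern a given support each follow from the others. Translating a gate by a symmetry gives a gate.

A *circuit* is an inclusion-minimal support. Every proper projection of $X_C$, for a circuit $C$, is a full cube. The *blocks* are the classes of the equivalence relation on $E$ generated by lying in a common circuit.

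**Lemma 6.** *Let $c$ be a gate with domain $K$.*

1. *The map $r_c$ that overwrites the coordinates in $K$ by $c$ sends $X$ into $X$.*
2. *If $J$ is a support and $j\in J\cap K$, there is a circuit $C$ with $j\in C\subseteq J\cap K$.*
3. *A circuit $C$ that meets $K$ lies in $K$ and has at least three elements. Each $c_C^{(j)}$ is critical, so $c_C$ and all $c_C^{(jk)}$ lie in $X_C$.*
4. *The set $K$ is a union of blocks. The restriction of $c$ to any union of these blocks is a gate.*

*Proof.* (1) Suppose $x\in X$ and $r_c(x)$ includes a critical $y$ with support $J$. Then there is $j\in J\cap K$. The consistent pattern $y^{(j)}$ differs from $c$ in exactly one coordinate of $J\cap K$, which is impossible.

(2) Take a minimal $L\subseteq(J\cap K)\setminus\{j\}$ such that $c_L$ forces $x_j=c_j$, and put $C=L\cup\{j\}$. Since $c$ is consistent by (1), the pattern $c_C^{(j)}$ is critical. Suppose $C'\subsetneq C$ is a support. If $j\in C'$, then $c_{C'\setminus\{j\}}$ already forces $x_j=c_j$. If $j\notin C'$, any one element of $C'$ can be removed from $L$, since its value is forced by the others. Both cases contradict minimality.

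(3) Apply (2) with $J=C$ to get $C\subseteq K$. Each $c_C^{(j)}$ is inconsistent, and is critical because $C$ is a circuit. By (F2), $|C|\ne2$.

(4) The first assertion follows from (3). For the second, the circuit given by (2) lies in the block of $j$, and its other values force $x_j=c_j$. ∎

**Lemma 7 (One Individual).** *Let the agenda be PC, and let $T_j^b\subseteq\{0,1\}$ be a 0-1 closed family for one individual. Then one of the following holds.*

- *There is a symmetry $v$ with $T_j^b=\{b\oplus v_j\}$ for all $j,b$.*
- *There is a gate $c$, with possibly empty domain $K$, such that $T_j^b=\{c_j\}$ for $j\in K$ and $T_j^b=\{0,1\}$ for $j\notin K$.*

*Proof.* Let $\psi$ be the selection, and let $K$ be the set of $j$ for which $\psi_j$ is constant. Relabel so that these constants are 0. For $j\in K$ we then have $T_j^1=\{0\}$ and $0\in T_j^0$. The zero assignment on $K$ is consistent by Lemma 4.

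Call $A_j^b$ *tight* if $|T_j^b|=1$. Let $\mathcal U$ be the set of tight issues $A_j^b$ with $j\notin K$. Consider an arrow $A_k^{y_k}\to A_j^{\bar y_j}$ with $A_j^{\bar y_j}\in\mathcal U$. The point $\psi(y^{(k)})\in X_J$ fails the conclusion of (Cl) at $j$ and satisfies all premises other than the one at $k$. Hence $\psi_k(\bar y_k)\notin T_k^{y_k}$. As $\psi_k(y_k)\in T_k^{y_k}$, it follows that $A_k^{y_k}\in\mathcal U$.

By PC, $\mathcal U$ is either $\mathcal A$ or empty. If $\mathcal U=\mathcal A$, then $\psi$ is a translation mapping $X$ into, hence onto, $X$. This is the first alternative.

Suppose $\mathcal U=\emptyset$. Then $T_j^b=\{0,1\}$ for $j\notin K$, and (Cl) gives:

> $(*)$ If $y$ is critical on $J$ and its conclusion at $j$ is tight, then zeros on $(J\cap K)\setminus\{j\}$ force $x_j=0$.

Fix $j\in K$. We show that $A_j^0$ is tight. Some arrow enters $A_j^1$, so by $(*)$ there is $L\subseteq K\setminus\{j\}$ on which zeros force $x_j=0$. Take $L$ minimal and put $C=L\cup\{j\}$. Then $e_j$ is critical on $C$.

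Pick $k\in L$. Applying $(*)$ to $e_j$ with conclusion $A_k^1$ gives $e_k\notin X_C$. Hence $|C|\ge3$ by (F2). The vector $e_k$ includes a critical pattern on some $C'\subseteq C$. Since $0$ and $e_j+e_k$ lie in $X_C$, the set $C'$ contains $k$ and $j$. Applying $(*)$ to this pattern with conclusion $A_j^1$, and using the minimality of $L$, gives $C'=C$.

Now take $l\in L\setminus\{k\}$ and apply (Cl) to $e_k$ with conclusion $A_l^1$. The point $e_j+e_l\in X_C$ fails the conclusion, so it fails a premise. All its zero entries are accepted, so $1\notin T_j^0$.

Thus both issues of every pair in $K$ are tight. Now $(*)$ says that the zero assignment on $K$ is a gate. ∎

### 3.4 Path-connected agendas

**Proposition 8.** *Let the agenda be PC and let $S$ be a closed family.*

1. *For each $j$, the sets $S_j^0$ and $S_j^1$ have a common committee.*
2. *If the agenda is also EN, then either every $S_j^b$ is a face, or the following holds. The agenda has exactly one non-empty gate, and its domain is $E$. After relabelling so that this gate is 0, the sets $S_j^0$ and $S_j^1$ do not depend on $j$, and $S_j^0$ is a face containing $\vec 0$.*

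*Proof.* Until Step 7, assume that every $S_j^b$ contains a 0-1 vector. Let $\phi$ be the selection.

**Step 1: the maps $\phi^i$.** Fix $i$. Let $T_j^b$ be the set of $u\in\{0,1\}$ such that $\phi_j(b)$ remains in $S_j^b$ when its $i$th entry is replaced by $u$. This family is 0-1 closed: to check (Cl), give each $h\neq i$ the row $\phi^h(y^{(j)})$. Its selection is $\phi^i$, by lexicographic minimality.

By Lemma 7, $\phi^i$ is either translation by a symmetry or the map $r_{c^i}$ for a gate $c^i$ with domain $K_i$. In the first case put $K_i=\emptyset$. The set $K=\bigcup_iK_i$ is a union of blocks.

**Step 2: coordinates outside $K$.** The sets
$$\tilde S_j^b=\{u\in[0,1]^N:(\phi^i_j(u_i))_i\in S_j^b\}$$
form a closed family by Lemma 4, and $\vec b\in\tilde S_j^b$. So Lemma 3 applies to them. For $j\notin K$, the set $S_j^b$ is obtained from $\tilde S_j^b$ by reflecting some coordinates. Hence $S_j^0$ and $S_j^1$ have a common committee, and they are faces under EN.

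**Step 3: a block $B\subseteq K$.** By (F3) and Lemma 6, $B$ is a union of circuits and is the domain of a gate. Fix any such gate and relabel so that it is 0. By Step 1, the vector $g^i=(\phi^i_j(0))_{j\in B}$ is also a gate with domain $B$, for each $i$. For $j\in B$ put
$$g_j=\phi_j(0),\qquad V_j^b=\{|s-g_j|:s\in S_j^b\}.$$
Thus $V_j^b$ is a reflection of $S_j^b$, and $\vec0\in V_j^0$.

Take distinct $j,k,l$ in a circuit $C\subseteq B$. By Lemma 6(3), $X_C$ contains $g^i_C$ and the three vectors obtained from it by flipping two of $j,k,l$. Each individual can therefore realize any triple in $\Delta$ as the deviations at $k,l,j$, while her other entries stay those of $g^i$. Apply (Cl), with conclusion at $j$, to the critical patterns $e_j$ and $e_k$. This gives
$$V_k^b\boxplus V_l^0\subseteq V_j^b\qquad(b=0,1).$$
In particular $V_k^b\subseteq V_j^b$. So $V_j^b$ is the same set $V^b$ throughout $B$, and $V^b\boxplus V^0\subseteq V^b$. By Lemma 2, $V^0$ has a committee $R$, and membership in $V^1$ is independent of the coordinates outside $R$.

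We show that $V^0$ is a face under EN. First, there is a circuit $C\subseteq B$ such that $X_C$ contains two adjacent points $x$ and $x^{(j)}$. Suppose not. A support $J$ meeting $B$ includes a circuit $C\subseteq B$, by Lemma 6(2). If $C\neq J$, a critical $y$ on $J$ gives the adjacent points $y_C,y_C^{(j)}\in X_C$. So every support meeting $B$ is a circuit in $B$, and $B=E$ by (F3). But then (F4) supplies adjacent points $y^{(j)},y^{(jk)}$ on a circuit, a contradiction.

If $V^0$ is not a face, it contains a 0-1 vector $d$ with $d_i=1$ for some $i\in R$. For each $k\in C\setminus\{j\}$, choose as column $k$ whichever of $g_k$ and $g_k\oplus d$ has $i$th entry $x_k$. Both lie in $S_k^0$. Since $C$ is a circuit, every row extends to a point of $X_C$. For individual $i$ we use instead the midpoint of $x$ and $x^{(j)}$. Then (Cl) for $e_j$ puts a vector with $i$th entry $1/2$ in $S_j^0$, contrary to $i\in R$.

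**Step 4: $B$ is the domain of two different gates.** Let the second gate have value 1 at $j$. Step 3 for that gate shows that $S_j^1$ has a committee $R'$, and that membership in $S_j^0$ is independent of the coordinates outside $R'$. Together with Step 3 for the first gate, this gives $R\subseteq R'\subseteq R$. Under EN both sets are faces. These conclusions hold throughout $B$, since all its acceptance sets are reflections of $V^0$ and $V^1$.

**Step 5: $B$ is the domain of only one gate.** Now every $g^i$ is 0. So $S_j^b=V^b$ for $j\in B$, and each $\phi^i$ is either the identity on $B$ or zero on $B$.

Let $\rho^i$ be the identity on $B$ and agree with $\phi^i$ elsewhere. Let $r$ set the coordinates in $B$ to zero. Both maps send $X$ into $X$, by Step 1 and Lemma 6(1) and (4). For $s\in V^1$ and $x\in X_J$, let $\Pi_s(x)$ be the profile on $J$ with rows
$$s_i\,\rho^i(x)+(1-s_i)\,\rho^i(r(x)).$$
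Its $k$th column is $x_ks$ if $k\in B$, and $\phi_k(x_k)$ otherwise. In both cases the column lies in $S_k^{x_k}$.

We show that $V^1$ has committee $R$. Suppose $s\in V^1$, $i\in R$ and $0<a=s_i<1$. By PC, an arrow enters $\{A_j^0:j\in B\}$ from outside. So there are a critical $y$ on $J$, a coordinate $j\in J\cap B$ with $y_j=1$, and $k\in J\setminus\{j\}$ with $k\notin B$ or $y_k=1$. The consistent pattern $y^{(k)}$ has a 1 at $j$. By the gate property it has a second 1 in $J\cap B$, and this is not at $k$. Hence
$$L=\{l\in(J\cap B)\setminus\{j\}:y_l=1\}$$
has size $\ell\ge1$. For small $q>0$, the point
$$z=q\sum_{l\in L}y^{(l)}+\bigl(a-(\ell-1)q\bigr)y^{(j)}+(1-a-q)\,r(y^{(j)})$$
lies in $\operatorname{conv}X_J$. It equals $y$ outside $B$, equals $a$ on $L$, equals $\ell q$ at $j$, and is zero elsewhere.

Replacing row $i$ of $\Pi_s(y^{(j)})$ by $\rho^i(z)$ therefore changes only column $j$. By (Cl), $S_j^0$ contains a vector with $i$th entry $\ell q\in(0,1)$, contrary to $i\in R$.

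Steps 2 to 5 prove (1) under our temporary assumption.

**Step 6: in the case of Step 5, if $B\ne E$, then $V^1$ is a face.** Otherwise there are $s,s'\in V^1$ and $i\in R$ with $s_i=1$ and $s'_i=0$. By (F3), choose a critical $y$ on $J$ with $j\in J\cap B$ and $k\in J\setminus B$.

In $\Pi_{s'}(y^{(k)})$, replace row $i$ by the midpoint of $\rho^i(r(y^{(k)}))$ and $\rho^i(r(y^{(j)}))$. Only column $k$ can change, and by (Cl) it remains in $S_k^{\bar y_k}$. If $\phi^i_k$ is not constant, its new $i$th entry is $1/2$. So either $\phi^i_k$ is constant or $i$ is outside the committee at $k$.

In $\Pi_s(y^{(j)})$, replace row $i$ by the midpoint of $\rho^i(y^{(j)})$ and $\rho^i(y^{(k)})$. Only columns $j$ and $k$ can change. By the previous paragraph, column $k$ remains in $S_k^{y_k}$. So column $j$ lies in $S_j^{\bar y_j}$ by (Cl). Its $i$th entry is $1/2$, contrary to $i\in R$.

Under EN, all acceptance sets are therefore faces unless $E$ is a single block with only one gate on it. In that case Lemma 6(4) excludes other non-empty gates, and Steps 3 and 5 give the second alternative of (2).

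**Step 7: removing the assumption.** Given any closed $S$, apply (1) to the split family of Lemma 5. We recover $S$ from that family by giving all parts of each individual the same credence. Hence $S_j^0$ and $S_j^1$ have a common committee, consisting of the individuals with at least one part in the split committee. This proves (1) in general. A set with a committee contains a 0-1 vector, so the temporary assumption holds for $S$ itself, and (2) follows. ∎

## 4 The Agenda Condition for the Oligarchy Result

Without unanimity, an oligarch's opinions may be read through a symmetry, and an outsider may make collective belief conditional on her accepting a gate. One further kind of rule appears on special agendas.

**Definition 4 (Gated Oligarchy and Dissent Rule).**

1. A *gated oligarchy* is given by a non-empty $M\subseteq N$, a symmetry $v^i$ for each $i\in M$, and a gate $c^i$ with possibly empty domain $K_i$ for each $i\notin M$. It believes $A_j^b$ iff
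$$P_i\bigl(A_j^{b\oplus v^i_j}\bigr)=1\ \text{ for all }i\in M,\qquad P_i\bigl(A_j^{c^i_j}\bigr)=1\ \text{ for all }i\notin M\text{ with }j\in K_i.$$
It is a *signed oligarchy* if all the gates are empty.

2. Suppose the agenda has exactly one non-empty gate $c$, and its domain is $E$. A *dissent rule* is given by $R\subseteq N$ and a non-empty family $\mathcal F$ of non-empty subsets of $R$. It believes $A_j^{c_j}$ iff all members of $R$ are certain of it. It believes the complement iff the members of some set in $\mathcal F$ are certain of the complement and the remaining members of $R$ are certain of $A_j^{c_j}$.

Every gated oligarchy is admissible, on any agenda. Its conditions can be checked for (Cl) one individual at a time. For $i\in M$, symmetries map critical patterns to critical patterns. For $i\notin M$, the required implication is the definition of a gate. Disjointness follows from $M\ne\emptyset$.

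**Theorem 1 (Agenda Conditions for the Oligarchy Result without Unanimity).** *Let $n\ge2$, and consider the BAs satisfying UD, IND, CDC and NI.*

1. *The agenda is path-connected and even-negatable iff every such BA is a gated oligarchy or a dissent rule.*
2. *The agenda is path-connected, even-negatable and gate-free iff these BAs are exactly the signed oligarchies.*
3. *The agenda is path-connected, even-negatable, gate-free and asymmetric iff these BAs are exactly the oligarchies.*

*Proof.* (1) Let the agenda be PC and EN. By Lemma 1 and (F3), the acceptance sets of an admissible BA form a disjoint closed family. Apply Proposition 8. Its second alternative, together with the common committee and disjointness, describes a dissent rule.

In the first alternative, each $S_j^b$ is a product of factors $\{0\}$, $\{1\}$ and $[0,1]$. The 0-1 parts of the factors of individual $i$ form the family $T$ of Step 1. By Lemma 7, these factors are given by a symmetry or by a gate. At least one individual has a symmetry, since otherwise $S_j^0=S_j^1$. So the BA is a gated oligarchy.

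For the converse we adapt the usual counterexamples of judgment aggregation [3, 6, 7]. If the agenda is not PC, there is a non-empty $\mathcal U\subsetneq\mathcal A$ that no arrow leaves. Believe $A\in\mathcal U$ iff $P_1(A)=1$, and believe $A\notin\mathcal U$ iff $P_1(A)=P_2(A)=1$. If a conclusion is outside $\mathcal U$, so are all its premises. Hence (Cl) holds, and the rule is admissible by Lemma 1.

This is not a dissent rule, because its acceptance sets have different committees. Nor is it a gated oligarchy. Individual 2 is irrelevant on $\mathcal U$, so she would have to be outside $M$ and have a non-empty gate. That would violate CP, which the rule satisfies.

If the agenda is not EN, believe $A$ iff $P_1(A)=1$ and $P_2(A)\in\{0,1\}$. By (F4), certainty about the truth values of the premises implies certainty about that of the conclusion. So this rule is admissible. None of its acceptance sets is a face, so it is of neither form.

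(2) A gate-free agenda has no dissent rules, and all its gated oligarchies are signed oligarchies. So (1) gives one direction. Conversely, if all admissible BAs are signed oligarchies, the agenda is PC and EN by (1). If it had a non-empty gate, we could give that gate to individual 2 and take $M=\{1\}$. The resulting admissible BA violates the identity $S_j^0=\vec1-S_j^1$, which every signed oligarchy satisfies.

(3) On an asymmetric agenda, signed oligarchies are oligarchies. A non-zero symmetry gives a signed oligarchy that violates CP. Now apply (2). ∎

The two counterexamples in (1) satisfy CP and ZP. Together with Lemma 3(3), they show that **the oligarchy theorem of [15] holds for every $n\ge2$**.

On many agendas, unanimity can simply be replaced by NI.

**Corollary 1.** *Let $n\geq2$. Suppose the agenda is PC and, for each issue $A$, either $A$ or $\overline A$ is properly included in another issue. Then the admissible BAs are exactly the oligarchies. This applies to the contingent events of any algebra with at least three atoms.*

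*Proof.* Each coordinate lies in a support $J$ of size two, and $|X_J|=3$ by (F2). So the agenda is EN by (F4), and gate-free by Lemma 6(3). A translation preserving a three-element subset of $\{0,1\}^2$ is zero, so the agenda is asymmetric. Algebras with at least three atoms are PC by [15, Lemma 1], and they plainly satisfy the inclusion condition. ∎

The next example shows that dissent rules are needed.

**Example.** Let $W=\{0,1,2,3,4\}$ and $A_j^0=\{0,j\}$ for $j=1,\dots,4$. Then
$$X=\{0000,\ 0111,\ 1011,\ 1101,\ 1110\}.$$
The critical patterns are $1111$ and the patterns on three coordinates with exactly one 1. The agenda is PC and EN, and $0000$ is its only non-empty gate.

For $n\ge2$, take the dissent rule with $R=N$ and with $\mathcal F$ the family of singletons. It believes $A_j^0$ when everyone is certain of it. It believes $A_j^1$ when *exactly one* individual is certain of $A_j^1$ and everyone else is certain of $A_j^0$. There are three instances of (Cl), in which $j,k,l,m$ are distinct.

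- If $A_j^0$ and $A_k^0$ are believed, everyone is certain of world 0. So $A_l^0$ is believed.
- If $A_j^0$ and $A_k^1$ are believed, one individual is certain of world $j$ and the rest are certain of world 0. So $A_l^1$ is believed.
- If $A_j^1,A_k^1,A_l^1$ are believed, these three columns contain three 1s in total. Each row contains zero, two or three of them, so one row contains all three. That individual is certain of world $m$ and the rest are certain of world 0. So $A_m^0$ is believed.

The rule is admissible and satisfies ZP and AN. It is not a gated oligarchy, because $S_j^1$ is not a face. Thus CP cannot be deleted from either the oligarchy result or the triviality result of [15], even in the presence of NI.

Theorem 1 also applies to judgment aggregation, where every individual row lies in $X$.

**Corollary 2.** *Let $n\ge2$ and let the agenda be PC and EN. A judgment aggregator on $X^n$ with IND, NI, CDC and CCS is the restriction of a gated oligarchy or a dissent rule. If it also satisfies CCP, there are an individual $i$ and a symmetry $v$ such that its output is always $x^i\oplus v$, where $x^i$ is the row of $i$.*

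*Proof.* A *rounding* of a column replaces each entry in $(0,1)$ by 0 or 1. Extend each acceptance set to the set of columns all of whose roundings it contains. The extended family is disjoint.

To check (Cl), fix a rounding of the conclusion's column. Write each row as a mixture of points of $X_J$ with positive weights, and choose one of these points that has the rounded value. The premise columns of the resulting 0-1 profile are roundings of the original premise columns. So the chosen rounding is accepted. The extension is therefore admissible, and Theorem 1 applies.

Now assume CCP. In a gated oligarchy, the faces $S_j^0$ and $S_j^1$ cover all 0-1 vectors only if their committee has one member. Hence $|M|=1$ and all gates are empty. In a dissent rule, CCP gives $R\in\mathcal F$. Then CP holds, so the rule is an oligarchy by Lemma 3, and the previous case applies. ∎

## 5 The Agenda Conditions for the Committee and Triviality Results

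We next ask when a group can believe an issue only on the basis of individual certainty.

**Definition 5 (Committee Rule).** A BA with UD and IND is a *committee rule* if, for every $j$, the sets $S_j^0$ and $S_j^1$ have a common non-empty committee.

Under such a rule, individuals outside the committee have no influence on the pair. One uncertain member makes the group believe neither issue.

**Theorem 2 (Agenda Condition for the Committee Result).** *For any $n\geq1$, the agenda is negation-connected iff every BA with UD, IND, CDC and NI is a committee rule.*

*Proof.* If the agenda is NC, apply Proposition 8(1) to each component. The committees are non-empty by NI.

For the converse we use a rule of the kind found in [4, 15]. Suppose $A\nvDash^{**}\overline A$, and put $\mathcal U=\{A':A\vDash^{**}A'\}$. By contraposition of arrows, $\mathcal U$ contains no complementary pair. By (F1), it therefore contains at most one member of each critical pattern.

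Believe $A'\in\mathcal U$ iff all $P_i(A')>0$, and believe $A'\notin\mathcal U$ iff all $P_i(A')=1$. The acceptance sets are disjoint. Suppose the premises of a critical pattern are believed. If none is in $\mathcal U$, everyone is certain of the conclusion. If one is in $\mathcal U$, then everyone gives the conclusion positive probability, and the conclusion lies in $\mathcal U$. So the rule is admissible. It believes $A$ when all credences in $A$ are $1/2$, so it is not a committee rule. ∎

The triviality result of [15] needs an additional condition, because the parity rules of judgment aggregation [6] extend to credences.

**Corollary 3.** *Let $n\ge2$. The trivial rule is the only BA with UD, IND, CDC, CP, ZP and AN iff the agenda is NC and either $n$ is even or every component is EN.*

*Proof.* If the agenda is not NC, the rule just constructed satisfies all these axioms and is not trivial.

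Suppose it is NC, and apply Lemma 3 to a component. By AN and ZP, the committee is $N$. So $D$ is a permutation-invariant subgroup of $(\{0,1\}^N,\oplus)$ that omits $\vec1$. If the component is EN, then $D=\{\vec0\}$.

If $D\ne\{\vec0\}$, take a non-zero element and add to it the vector obtained by exchanging a 0 and a 1 in it. The sum has weight two. So $D$ contains all vectors of even weight, and $n$ must be odd. This proves sufficiency.

Finally, let $n$ be odd and let some component fail EN. On that component, believe $A$ iff every $P_i(A)$ is 0 or 1 and an odd number of them are 1. Use the trivial rule elsewhere. By (F4), an individual who is certain about the truth values of the premises has a row in $X_J$, and a sum modulo 2 of an odd number of points of $X_J$ lies in $X_J$. So (Cl) holds. The rule satisfies all the axioms and is not trivial. ∎

For example, with three individuals, the agenda consisting of two logically independent propositions, their biconditional and the three negations is a counterexample to Theorem 2 of [15] as stated there.

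## 6 The Agenda Condition for the Impossibility Result

The last result uses the selection lemma on agendas that need not be negation-connected.

**Theorem 3 (Agenda Condition for the Impossibility Result without Unanimity).** *For $n\ge2$, the agenda is blocked iff no BA satisfies UD, IND, NI, CCS and CCP.*

*Proof.* Suppose $F$ satisfies these axioms. CCS and CCP imply CDC, so its acceptance sets form a closed family. Split it by Lemma 5, and let $\phi$ be the selection of the split family. Put
$$\tau^i=\sum_\alpha w_\alpha\phi^{(i,\alpha)}.$$
By Lemma 4, each $\tau^i$ maps $\operatorname{conv}X$ into itself, and it acts coordinatewise. So
$$F'(\vec P)=F(\tau^1P_1,\dots,\tau^nP_n)$$
satisfies UD, IND, CCS and CCP. It also satisfies CP, since the column $\vec b$ at $j$ is transformed into $\pi(\phi_j(b))\in S_j^b$.

If $A\vDash^{**}\overline A\vDash^{**}A$, then Lemma 3(1), applied to $F'$, gives $D(A)=D(\overline A)$. When all credences in $A$ are $1/2$, the rule $F'$ therefore believes both issues or neither. This contradicts CCS or CCP.

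If the agenda is not blocked, Theorem 3 of [15] provides a BA with UD, IND, CP, CCS and CCP. CP and CCS imply NI. ∎

## 7 Discussion

The table collects the characterizations under non-imposition. Each row assumes $n\ge2$ and concerns the BAs with UD, IND, CDC and NI.

| Conclusion | Exact agenda condition |
|---|---|
| All are gated oligarchies or dissent rules | path-connected, even-negatable |
| They are the signed oligarchies | path-connected, even-negatable, gate-free |
| They are the oligarchies | path-connected, even-negatable, gate-free, asymmetric |
| All are committee rules | negation-connected |
| None is complete and consistent | blocked |

The agenda conditions of [15] thus remain exact without unanimity, once the conclusions are suitably enlarged. On path-connected, even-negatable agendas, unanimity serves only to exclude rules that come from symmetries and gates. On negation-connected agendas, the need for individual certainty already follows from universal domain, independence, deductive closure and non-imposition.

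Corollary 2 gives the corresponding statement for judgment aggregation. Its complete-output part is closest to the results in [1, 2, 5, 8], and overlaps with them on particular agendas. Gates and dissent rules show how much changes when the group may suspend judgment.

Two questions remain. First, we have shown that dissent rules are the only exceptions to gated oligarchy on path-connected, even-negatable agendas, and that they occur. We have not described which families $\mathcal F$ are admissible on a given agenda, beyond the finite test supplied by (Cl). Second, the selection lemma uses deductive closure essentially, so our arguments do not address the weakening to mere consistency proposed in [15].
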